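# Preventable Ordering Anomalies of Crash-Tolerant Broadcast Components

Claude

*Autonomous unpublished manuscript*

Layered middleware provides reliable and causal broadcast without timing assumptions, but needs consensus for total order. We study the guarantees in between. We consider broadcast components to which the same message may be handed at several nodes. A specification forbids a set of *anomalies*, which are strongly connected patterns of precedence between messages that name no node and ignore message content. We prove that a specification has an asynchronous implementation tolerating $t$ crashes, for every number $n>2t$ of nodes, exactly when $t+1$ real numbers can be sorted from noisy readings without an anomaly. Consequently, anomalies on more than $t+1$ messages never affect implementability, and for each $t$ there are finitely many strongest implementable specifications. For one crash there is exactly one: all nodes deliver the same sequence up to disjoint swaps of adjacent messages. For two crashes there are exactly three. For every $t\ge2$, Condorcet cycles can be prevented, and so can reversed triples, but not both.

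## 1 INTRODUCTION

Replicated services rely on a broadcast layer to bring the same messages to every node, and their design depends on the order in which those messages arrive. The standard stack [Cachin et al. 2011] offers two levels. Reliable, FIFO and causal broadcast need no timing assumption, but leave concurrent messages in an arbitrary order. Total-order broadcast removes all disagreement. However, it is equivalent to consensus [Chandra and Toueg 1996], so no deterministic asynchronous implementation tolerates even one crash [Fischer et al. 1985].

Griffin et al. [2020] specify such layers in the temporal logic TLC. A property is a statement about the *precedence of interface events*, quantified over nodes and messages, that must hold under every parent component. Their uniform reliable broadcast needs only links and a correct majority. Their consensus stack also needs a failure detector, and hence partial synchrony.

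The assertion language of TLC can state infinitely many ordering guarantees between these two levels. Its rules serve to check an implementation, and do not tell whether one exists. Earlier work on that question studies particular guarantees [Déprés et al. 2023; Imbs et al. 2017], assumes that no node fails [Murty and Garg 1997], or treats one-shot tasks [Biran et al. 1990; Herlihy and Shavit 1999]. Which precedence guarantees can a stack provide without a failure detector? Is there a strongest one? If two guarantees can be provided separately, can they be provided together?

This paper answers these questions for specifications that forbid *anomalies*. An anomaly is a strongly connected pattern of precedences, such as two nodes delivering two messages in opposite orders. A specification may forbid infinitely many anomalies of unbounded size. As usual in state machine replication, the same message may be handed to several nodes. We call a specification *$t$-tolerant* if it has an asynchronous implementation that tolerates $t$ crashes for every $n>2t$.

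We show that $t$-tolerance is a property of just $t+1$ messages. Give each of them a real timestamp, and let every observer read the timestamps with a tiny error. A *sorter* turns a reading into an order, and must respect large gaps between timestamps. The specification is $t$-tolerant exactly when some sorter never lets the observers jointly exhibit an anomaly. Moreover, every $t$-tolerant specification has an implementation that is almost totally ordered: all nodes deliver the same sequence of blocks of at most $t+1$ messages.

In summary, the contributions are (1) a language of anomalies inside TLC (§ 3) and two geometric conditions on it (§ 5), (2) a proof that each condition characterizes $t$-tolerance, which gives a finite list of strongest specifications for every $t$ (§ 6), and (3) the explicit lists for one and two crashes, and a proof that $t$-tolerance is closed under conjunction only for $t=1$ (§ 7). The proofs are in the appendix.

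## 2 OVERVIEW

**One crash.** Take two messages $a$ and $b$, and move the timestamp of $a$ from far below that of $b$ to far above it. A sorter must change its answer somewhere, and two observers near that point can disagree. Thus a swap is unavoidable, which is the known impossibility of total order. Our theorem says that with one crash nothing else is unavoidable. Every anomaly that does not occur in a single swap can be prevented, and one component prevents all of them.

**Two crashes.** Up to translation, three timestamps range over a plane. A large loop around the origin visits the six orders

$$abc,\quad bac,\quad bca,\quad cba,\quad cab,\quad acb .$$

A sorter must fill this hexagon with triples of orders that the specification permits. One filling uses the Condorcet cycle $\{abc,bca,cab\}$. Another avoids it, but lets one node deliver $abc$ while another delivers $cba$. No filling avoids both.

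**From sorters to components.** The nodes assign timestamps by repeated averaging and apply the sorter to them. The difficulty is that arbitrarily many timestamps could nearly coincide. However, an averaging step with $t$ crashes has at most $t+1$ distinct results, so the whole vector of timestamps lies in a $t$-dimensional simplex. After a generic shift, at most $t+1$ of its coordinates can coincide.

**From components to sorters.** Given any component, we construct a family of its runs indexed by the points of a $t$-dimensional complex. The coordinates of a point are the priorities of messages. Each node's history depends on the point only through its own grid, and the node crashes if the point lies on that grid. At most $t$ nodes crash, and every finite history persists under small changes of the point. Averaging over scales then turns the delivery orders of these runs into a sorter.

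## 3 ASSERTION LANGUAGE

The set of messages is $\Omega=\{1,2,\dots\}$. A broadcast component accepts requests $\mathsf{broadcast}(a)$ and issues indications $\mathsf{deliver}(a)$. Several nodes may broadcast the same message, as in [Cachin et al. 2001]. We require three properties.

- $\mathsf B_1$ (Validity). If a correct node broadcasts $a$, every correct node delivers $a$.
- $\mathsf B_2$ (Integrity). A node delivers $a$ at most once, and only after some node has broadcast it.
- $\mathsf B_3$ (Uniform agreement). If some node delivers $a$, every correct node delivers $a$.

Ordering properties use two *precedence facts* about distinct messages. In the notation of TLC, where $\boxminus$ means "always in the past", they are

$$a<_p b\ \triangleq\ \Diamond\big((p\bullet\top\uparrow\mathsf{deliver}(a))\wedge\boxminus\neg(p\bullet\top\uparrow\mathsf{deliver}(b))\big),$$

$$a\prec b\ \triangleq\ \Diamond\big(\exists p.\,(p\bullet\top\uparrow\mathsf{deliver}(a))\wedge\boxminus\neg\exists q.\,(q\bullet\top\downarrow\mathsf{broadcast}(b))\big).$$

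The first says that $p$ delivers $a$ without having delivered $b$. The second says that some node delivers $a$ before any node broadcasts $b$.

**Definition 1 (Anomaly).** An *anomaly* is a finite conjunction of precedence facts over node variables and at least two message variables. The directed graph with an arc from $a$ to $b$ for each fact $a<_pb$ or $a\prec b$ must be strongly connected. The anomaly *occurs* in a run if it holds under some assignment of distinct messages to its message variables and of nodes, not necessarily distinct, to its node variables. A *specification* $\Gamma$ is any set of anomalies.

Four examples are

$$\begin{aligned}
\mathsf{Swap}&:\ a<_pb\ \wedge\ b<_qa,\\
\mathsf{Overtake}&:\ a\prec b\ \wedge\ b<_pa,\\
\mathsf{Reversal}&:\ a<_pb<_pc\ \wedge\ c<_qb<_qa,\\
\mathsf{Cycle}&:\ a<_pb<_pc\ \wedge\ b<_qc<_qa\ \wedge\ c<_ra<_rb .
\end{aligned}$$

Forbidding $\mathsf{Swap}$ gives total order. The $k$-bounded order of Imbs et al. [2017] excludes $k+1$ messages every two of which are delivered in both orders, and this pattern is also strongly connected. Strong connectivity confines an anomaly to one episode of disagreement. Patterns that relate separate episodes, such as "two swaps occur in the run", are outside the language.

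**Definition 2 (Permitted profile).** A *profile* on a finite set $B\subset\Omega$ is a set of linear orders of $B$. An anomaly without $\prec$ *occurs* in a profile if it holds when its message variables denote distinct elements of $B$ and its node variables denote orders in the profile. The specification $\Gamma$ *permits* the profile if none of its anomalies without $\prec$ occurs in it.

Permitted profiles are closed under subsets, restriction to fewer messages, and renaming of messages. We write $\Gamma_t$ for the anomalies in $\Gamma$ that have at most $t+1$ message variables and do not use $\prec$. Only these matter for profiles on at most $t+1$ messages.

## 4 COMPONENT SEMANTICS

There are $n$ nodes, numbered $1,\dots,n$. A component gives each node deterministic handlers for requests, incoming packets and periodic events. States and handlers are arbitrary sets and functions, with no bound on local computation.

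Nodes communicate by perfect links, which neither forge nor duplicate packets and eventually deliver every packet sent between correct nodes. There is no timing assumption. A faulty node stops after finitely many steps, and a correct node executes infinitely many periodic events. Requests may arrive at any time. Throughout, $t\ge1$.

**Definition 3 (Tolerance).** A component *implements $\Gamma$ with $t$ crashes* if every run with at most $t$ faulty nodes satisfies $\mathsf B_1$–$\mathsf B_3$ and no anomaly of $\Gamma$ occurs in it. The specification $\Gamma$ is *$t$-tolerant* if such a component exists for every $n>2t$.

We use two published facts about this model.

1. If $n>2t$, atomic snapshot objects can be implemented with $t$ crashes [Afek et al. 1993; Attiya et al. 1995].
2. With $t<n$ crashes, no protocol lets every correct node decide some node's input with at most $t$ distinct decisions [Borowsky and Gafni 1993; Herlihy and Shavit 1999; Saks and Zaharoglou 2000]. The case $t=1$ is the impossibility of consensus.

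## 5 SORTERS AND COVERS

Distances between vectors are in the maximum norm. For $x\in\mathbb R^B$ and $\lambda>0$, sort $B$ by the values of $x$ and cut at every gap greater than $\lambda$. The parts are the *$\lambda$-clusters* of $x$. A *cluster* is a 1-cluster.

**Definition 4 (Sorter).** A *$t$-sorter* for $\Gamma$ assigns a linear order $\sigma(x)$ of $B$ to every $x\in\mathbb R^B$, for every $B\subset\Omega$ with $1\le|B|\le t+1$, such that:

- (S1) $\sigma(x)$ is the concatenation of the orders $\sigma(x|_C)$ over the clusters $C$ of $x$, from lowest to highest.
- (S2) For each $B$ there is $\varepsilon_B>0$ such that $\Gamma$ permits $\{\sigma(x):x\in X\}$ for every $X\subset\mathbb R^B$ of diameter at most $\varepsilon_B$.

Condition (S1) makes the order of a cluster independent of all other messages. An arbitrary component need not behave in this way. The next notion drops that independence, and is easier to obtain.

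A *weight* is a function $w:\Omega\to[0,1]$ with sum 1 and at most $t+1$ nonzero values. For $|B|\le t+1$, let $\Delta_B$ be the simplex of weights supported in $B$. A set of weights is *open* if its intersection with each $\Delta_B$ is open in $\Delta_B$. Fix

$$\eta=\frac{e^{-2t}}{3(t+1)} .$$

A sequence $s$ of distinct messages from the support of $w$ *respects* $w$ if it contains every $a$ with $w_a\ge\eta$, and each $b$ in $s$ is preceded by every $a$ with $w_a\ge w_b+\eta$. For fixed $s$, this is an open condition on $w$.

**Definition 5 (Cover).** A *$t$-cover* for $\Gamma$ assigns to each weight $w$ a nonempty set $S(w)$ of sequences that respect $w$, such that:

- (C1) For each $s$, the set $\{w:s\in S(w)\}$ is open.
- (C2) For each $w$ and each set $E$ of messages, the sequences of $S(w)$ that contain $E$, restricted to $E$, form a permitted profile.

## 6 SOUNDNESS AND COMPLETENESS

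A run is a *block run* for $\Gamma$ and $t$ if there is a finite or infinite sequence of disjoint sets $B_1,B_2,\dots$ of at most $t+1$ messages each, with permitted profiles $P_1,P_2,\dots$ on them, such that:

1. each node delivers a prefix of some sequence $\pi_1\pi_2\cdots$ with $\pi_i\in P_i$;
2. whenever a message of $B_i$ is delivered, all messages of $B_1,\dots,B_i$ have already been broadcast.

**Theorem 1 (Soundness).** *If $\Gamma$ has a $t$-sorter and $n>2t$, then some component on $n$ nodes implements $\Gamma$ with $t$ crashes, and all its runs with at most $t$ crashes are block runs.*

This also gives the sender-tagged interface of [Griffin et al. 2020], with FIFO and causal order. Each node tags its messages, and hands over the next one only after it has delivered the previous one. By property 2, a causally later message then lies in a later block.

**Theorem 2 (Completeness).** *If some component on $n>t^2+t$ nodes implements $\Gamma_t$ with $t$ crashes, then $\Gamma$ has a $t$-cover. If $\Gamma$ has a $t$-cover, then it has a $t$-sorter.*

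The two theorems close a cycle of implications, which is our main result.

**Theorem 3 (Classification).** *For every $t\ge1$ and every specification $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is $t$-tolerant.*
2. *$\Gamma_t$ can be implemented with $t$ crashes for some $n>t^2+t$.*
3. *$\Gamma$ has a $t$-cover.*
4. *$\Gamma$ has a $t$-sorter.*

In particular, a $t$-tolerant specification stays $t$-tolerant when we add every anomaly that uses $\prec$ or has more than $t+1$ messages. The bound $t+1$ is exact.

**Corollary 1 (Almost total order).** *For $n>2t$, some broadcast component tolerates $t$ crashes and delivers each message at positions that differ by at most $t$ between nodes. No component achieves $t-1$, and some anomaly on $t+1$ messages cannot be prevented.*

**Corollary 2 (Finite basis).** *For each $t$, there are finitely many maximal $t$-tolerant specifications, and every $t$-tolerant specification is contained in one of them. For each fixed $t$, the $t$-tolerance of a finite specification is decidable in polynomial time.*

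The decision procedure consults a finite table that depends on $t$. We give the table for $t\le2$ below. We do not give an algorithm that computes it from $t$.

## 7 THE STRONGEST SPECIFICATIONS

**Theorem 4 (One crash).** *A specification is 1-tolerant if and only if it permits $\{ab,ba\}$. Otherwise it implies total order. Hence there is exactly one maximal 1-tolerant specification. The same holds when each message is broadcast by only one node.*

Up to renaming, there are four profiles that consist of three orders of three messages:

$$P_{\rm over}=\{acb,abc,bac\},\qquad P_{\rm cyc}=\{abc,bca,cab\},$$

$$P_{\rm first}=\{abc,bac,cab\},\qquad P_{\rm last}=\{cba,cab,bac\}.$$

**Theorem 5 (Two crashes).** *A specification is 2-tolerant if and only if at least two of the following hold:*

- *(i) it permits $P_{\rm over}$;*
- *(ii) it permits $P_{\rm cyc}$;*
- *(iii) it permits both $P_{\rm first}$ and $P_{\rm last}$.*

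*Hence there are exactly three maximal 2-tolerant specifications.*

**Theorem 6 (Incompatible guarantees).** *For every $t\ge2$, the specifications $\{\mathsf{Cycle}\}$ and $\{\mathsf{Reversal}\}$ are $t$-tolerant, and their union is not.*

Thus any family of 1-tolerant specifications can be met by one component, while from two crashes on the designer must choose between guarantees.

## 8 RELATED WORK

TLC [Griffin et al. 2020] supplies the event interface, the precedence assertions and the requirement that a component work under every parent. It addresses the verification of a given stack. We characterize, for a fragment of its assertions, when an asynchronous stack exists.

The closest work is that of Imbs et al. [2017]. They show that, given registers, $k$-bounded-order broadcast is equivalent to $k$-set agreement. Their construction delivers sets of at most $k$ messages, so with $k=t+1$ it already bounds disorder under $t$ crashes. Those sets may differ between nodes, and the order inside a set is unconstrained. In contrast, our blocks are common to all nodes, and we determine which constraints inside a block are achievable.

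Gay et al. [2024] single out broadcast abstractions that ignore message content and are preserved by restriction to a subset of the messages. They prove that none of them characterizes $k$-set agreement in message passing for $1<k<n$. Our specifications have both closure properties but form a smaller class. For example, they do not express mutual broadcast [Déprés et al. 2023], which relates a receiver to the messages it sent.

Murty and Garg [1997] specify message orderings by forbidden predicates and classify them by cycles in a predicate graph, for failure-free systems. Our format follows theirs. Hellerstein [2026] separates reliable from total-order broadcast by a monotonicity criterion for coordination. Our criterion depends on the number of crashes.

Biran et al. [1990] characterize the tasks solvable with one crash by connectivity. Topological characterizations cover more crashes [Herlihy and Shavit 1999; Herlihy et al. 2013], and Theorem 5 uses their familiar contractible-loop argument. These results concern one-shot tasks, whose solvability is undecidable with two crashes [Herlihy and Rajsbaum 1997]. Our components process unboundedly many messages, and the reduction to $t+1$ messages makes each fixed $t$ decidable.

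Repeated averaging is the method of approximate agreement [Dolev et al. 1986], which Constantinescu et al. [2023] apply to transaction timestamps. Shifted grids are a device of dimension theory [Ostrand 1965]. Here they play the role of the simulation of Borowsky and Gafni [1993]. Condorcet cycles among receive orders appear in work on order fairness [Kelkar et al. 2020], and Baryshnikov [1993] studies sets of linear orders topologically.

## 9 CONCLUSION

An anomaly specification is $t$-tolerant exactly when it has a sorter for $t+1$ messages. It then has an implementation in which nodes disagree only inside common blocks of that size. This gives finitely many strongest specifications for each $t$: one for a single crash and three for two crashes.

Our construction establishes existence and is not efficient. For $t\ge2$, we leave open whether more can be implemented when $2t<n\le t^2+t$, or when each message has a single broadcaster.

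# Appendix: Proofs

Let $\theta_i\in(0,1)$ be the fractional part of the square root of the $i$-th prime. The numbers $1,\theta_1,\theta_2,\dots$ are linearly independent over $\mathbb Q$. The *spread* of a finite set of reals is its maximum minus its minimum.

## A.1 Soundness

**Proof of Theorem 1.** Lemma 2 below gives a component that satisfies $\mathsf B_1$–$\mathsf B_3$ and has only block runs. It remains to show that no anomaly of $\Gamma$ occurs in a block run.

Let $i(a)$ be the index of the block of $a$, or $\infty$ if there is none. By property 1, $a<_pb$ implies $i(a)\le i(b)$. By property 2, $a\prec b$ implies $i(a)<i(b)$. In both cases $i(a)$ is finite.

Suppose that an anomaly occurs. By strong connectivity, all its messages lie in one block $B_i$, and it does not use $\prec$. Each fact $a<_pb$ then holds in the order $\pi_i$ of node $p$. Hence the anomaly occurs in the permitted profile $P_i$, so it is not in $\Gamma$. ∎

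In an *averaging step*, each node writes a vector to a fresh snapshot object. It takes snapshots until it sees at least $n-t$ entries, and returns their mean.

**Lemma 1.** *If all correct nodes enter an averaging step, they all finish it. The outputs lie in the convex hull of the inputs. There are at most $t+1$ distinct outputs, and their diameter is at most half that of the inputs.*

**Proof.** At least $n-t$ nodes write, so the step finishes. The final snapshots are nested and have sizes between $n-t$ and $n$, so at most $t+1$ are distinct. For two of them, $V\subseteq V'$, the means differ by at most $1-|V|/|V'|\le t/n<1/2$ times the input diameter. ∎

**Lemma 2.** *If $\Gamma$ has a $t$-sorter $\sigma$ and $n>2t$, there are integers $k_r$ and a function $h$ for which every run of the following component with at most $t$ crashes satisfies $\mathsf B_1$–$\mathsf B_3$ and is a block run.*

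```
on broadcast(a): send a to every node, including this one

x := the zero vector indexed by Ω
for r = 1, 2, ... do
 L1  for every message a:
       unless x_a < r−1 or (a ≤ r and a has been received):
         x_a := x_a + 1
 L2  replace x by the result of k_r successive averaging steps
 L3  for every a that is not yet frozen and has x_a ≤ r−4:
       freeze z_a := x_a + θ_a and y_a := h(z_a)
 L4  for every undelivered cluster C of the frozen y, lowest first:
       if z_a < r−6 for all a in C: deliver C in the order σ(y|C)
```

All coordinates $a>r$ equal $r$ after round $r$, so the vector has a finite representation.

**Proof.**

*Step 1: the parameters.* Put $\Lambda=4t+8$. Let $\gamma_r$ be the minimum of 1 and all $\varepsilon_B$ with $B\subseteq\{1,\dots,r\}$. We choose $k_r$ by induction on $r$.

Once $k_1,\dots,k_{r-1}$ are fixed, the possible outputs of the first averaging step of round $r$ form a finite set $V_r$ of rational vectors. By Lemma 1, every vector that ends round $r$ lies in the convex hull of at most $t+1$ elements of $V_r$.

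Let $x$ lie in such a hull, and let $a_0,\dots,a_{t+1}\le r$ be distinct. The point $(x_{a_i}-x_{a_0})_{i=1}^{t+1}$ lies in the affine span of at most $t+1$ rational points of $\mathbb R^{t+1}$, and hence on a rational hyperplane. The point $(\theta_{a_0}-\theta_{a_i})_{i=1}^{t+1}$ lies on no rational hyperplane. Thus the $t+2$ numbers $x_{a_i}+\theta_{a_i}$ are not all equal.

There are finitely many hulls and choices of messages, and each hull is compact. So the spread of these numbers has a lower bound $\delta_r>0$. We take $1\ge\delta_1\ge\delta_2\ge\cdots$. Now choose $k_r$ such that

$$d_r:=2^{1-k_r}\le\delta_r\gamma_r/\Lambda .$$

In particular $d_r\le\delta_r/4\le1/4$. By induction the vectors have diameter at most 2 after L1, and at most $d_r$ at the end of round $r$.

Let $h:[0,\infty)\to\mathbb R$ be continuous, with slope $\Lambda/\delta_{j+3}$ on $[j,j+1]$ for each integer $j\ge0$. Its slopes are nondecreasing and at least $\Lambda$.

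*Step 2: settled messages.* A *round-$r$ value* of $a$ is the value of $x_a$ at some node at the end of round $r$. The following hold by induction on $r$.

(1) Round-$r$ values are at most $r$. If a node ends round $r$ with $x_a<r$, then $a\le r$ and $a$ has already been broadcast.

(2) The least round-$r$ value of $a$ is nondecreasing in $r$.

Call $a$ *settled* in round $r$ if one of its round-$r$ values is at most $r-1$. Then all of them are below $r$, so no node increments $x_a$ in round $r+1$, and $a$ is settled again. Hence:

(3) If $a$ is settled in round $r$, all its values from round $r$ on lie in the interval spanned by its round-$r$ values. This interval has length at most $d_r$.

A message is settled in any round in which some node freezes it.

*Step 3: separation.* Take $t+2$ distinct messages and one frozen value of each, possibly from different nodes. We claim that their $y$-values have spread at least $2t+4$.

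Let the least $z$-value lie in $[j,j+1)$. If the greatest exceeds $j+2$, the spread of the $y$-values exceeds $\Lambda$. Otherwise each of the frozen $x$-values lies in $(j-1,j+2)$, so by L3 it was frozen after round $R=j+3$. By (2), each of the messages is settled in round $R$, and by (1) it is at most $R$.

Fix one vector that ends round $R$. By (3), each frozen $x$-value is within $d_R$ of the corresponding coordinate. By Step 1, the $z$-values have spread at least $\delta_R-2d_R\ge\delta_R/2$. The slope of $h$ beyond $j$ is at least $\Lambda/\delta_R$, so the $y$-values have spread at least $\Lambda/2=2t+4$.

*Step 4: the blocks.* For a message $a$ that some node freezes, let $r(a)$ be the least round in which this happens. Let $I_a$ be the interval spanned by all its frozen $y$-values.

With $r=r(a)$, fact (3) shows that the frozen $z$-values of $a$ differ by at most $d_r$ and are below $r-3+1/4$. The slope of $h$ there is at most $\Lambda/\delta_r$. Thus $I_a$ has length at most $\gamma_{r(a)}\le1$.

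Join $a$ and $b$ when $I_a$ and $I_b$ are at distance at most 1, and let the *blocks* be the connected components. The intervals of $t+2$ connected messages would span a length of at most $2t+3$, contrary to Step 3. So each block has at most $t+1$ messages. The blocks are linearly ordered along the line, with gaps greater than 1 between them.

Let $b$ lie in the block of $a$ or in an earlier block. A block spans a length less than $\Lambda$, so every frozen $z$-value of $b$ is below $r(a)-1$. If $b$ is frozen before round $r(a)$, it is settled by then. Otherwise it is settled in round $r(a)$ by (2). Thus:

(4) Every message in the block of $a$ or in an earlier block is settled in round $r(a)$, and is therefore at most $r(a)$.

Each block has finitely many predecessors, so the blocks form a sequence $B_1,B_2,\dots$. Fact (4) also gives $\gamma_{r(a)}\le\varepsilon_{B_i}$ for $a\in B_i$. By (S2), the profile

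$$P_i=\{\sigma(y):y\in\textstyle\prod_{a\in B_i}I_a\}$$

is permitted.

*Step 5: the deliveries.* Fix a node $p$. Extend its frozen values to a vector $y^p$ on all messages of the blocks, by choosing any point of $I_b$ for each $b$ that $p$ never freezes. Each cluster of $y^p$ lies in one block.

Suppose that $p$ has not frozen $b$ by the end of round $r$. Then its value $x_b$ exceeds $r-4$. Every frozen $x$-value of $b$ exceeds $r-5$: use (2) if it is frozen in round $r$ or later, and (3) if it is frozen earlier. For $r\ge6$, the interval $I_b$ therefore lies above $h(r-5)>h(r-6)+1$.

It follows that L4 delivers complete clusters of $y^p$, in increasing order and without skipping any. By (S1), $p$ delivers a prefix of $\sigma(y^p|_{B_1})\,\sigma(y^p|_{B_2})\cdots$. This is property 1.

When $p$ delivers $a$, it has finished round $r(a)$. By (4) and (1), all messages in the same or earlier blocks have been broadcast. This gives property 2 and $\mathsf B_2$.

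The values of a settled message are bounded, so every correct node freezes it, and later delivers its cluster. This gives $\mathsf B_3$.

Finally, suppose that a correct node broadcasts $a$. From some round on, only correct nodes take part, and all of them have received $a$. No node increments $x_a$ after that, so $a$ becomes settled. This gives $\mathsf B_1$. ∎

## A.2 Completeness

**Proof of Theorem 2.** The two claims are Lemmas 3 and 4. ∎

**Lemma 3.** *If a component on $n>t^2+t$ nodes implements $\Gamma_t$ with $t$ crashes, then $\Gamma$ has a $t$-cover.*

**Proof.** We construct a run $R(w)$ for each weight $w$.

*Step 1: cells.* The *$k$-grid* of node $q$ is $\theta_q+2^{-k}\mathbb Z$. If no coordinate of $w$ lies on this grid, the *$k$-cell* of $q$ is the product, over $a\in\Omega$, of the open grid intervals that contain $w_a$. The cells of a node are nested.

The run proceeds in stages $k=1,2,\dots$. In stage $k$, the nodes that have a $k$-cell take their $k$-th turn, in the order of their numbers. A node without a $k$-cell crashes, if it has not already done so.

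At most $t$ nodes crash. Indeed, the grids of different nodes are disjoint, and none contains 0. If $t+1$ nodes crashed, then $t+1$ nonzero coordinates would lie on the grids of distinct nodes. Their sum is 1, which contradicts the independence of $1,\theta_1,\dots,\theta_n$.

*Step 2: turns.* In turn $k$, node $q$ *sees* turn $j$ of $p$ if $j<k$ and the $k$-cell of $q$ is contained in the $j$-cell of $p$. In its turn, $q$ does the following, in a fixed order.

First, it receives the packets addressed to it, and not yet received, from the turns that it sees.

Next, it gets the request $\mathsf{broadcast}(b)$ for each $b$ that it has not yet broadcast and that satisfies both of these conditions:

- Every point $v$ of its cell has $v_b>0$.
- In the turns that it sees, at least $n-t$ nodes have each delivered every $a$ for which some point $v$ of its cell has $v_a\ge v_b+\eta$.

Finally, it executes one periodic event.

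The history of $q$ through turn $k$ is a function of its $k$-cell. This follows by induction on $k$. The cell determines the earlier cells of $q$, the turns that $q$ sees, and the cells of those turns. By induction it determines what happened in all these turns, and the handlers are deterministic.

The weight $w$ has only finitely many distinct coordinate values. Hence a correct node eventually sees every turn that any node takes. All packets to correct nodes are therefore received, and $R(w)$ is a run with at most $t$ crashes.

*Step 3: a respecting sequence.* Only messages in the support of $w$ are broadcast. We show, by induction on decreasing weight, that every correct node broadcasts and delivers every such message $b$. Once the cell of a correct node is small enough, the first condition holds, and the second concerns exactly the messages $a$ with $w_a\ge w_b+\eta$. By induction all correct nodes deliver these, and the node eventually sees this. It then broadcasts $b$, and $\mathsf B_1$ applies.

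When $b$ is first broadcast, at least $n-t$ nodes have delivered every $a$ with $w_a\ge w_b+\eta$. By $\mathsf B_2$, they deliver $b$ only later. Call the other nodes, at most $t$ of them, *late* for $b$. No node is late for a message of maximal weight. So at most $t^2$ nodes are late for some message.

Since $n>t^2+t$, some correct node is never late. Its delivery sequence respects $w$.

*Step 4: the cover.* Let $S(w)$ consist of the sequences that respect $w$ and are a prefix of some node's delivery sequence in $R(w)$. It is nonempty by Step 3.

Suppose that $q$ has delivered $s$ by turn $k$ of $R(w)$. In each simplex $\Delta_B$, all weights close to $w$ give $q$ the same $k$-cell, and hence the same history. Respecting a weight is also an open condition. This proves (C1).

A violation of (C2) would be an occurrence in $R(w)$ of an anomaly of $\Gamma_t$. ∎

**Lemma 4.** *If $\Gamma$ has a $t$-cover, then it has a $t$-sorter.*

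**Proof.**

*Step 1: a stable choice.* The weights form a simplicial complex with the weak topology, which is paracompact. Take a locally finite partition of unity $(f_s)$ subordinate to the open sets in (C1). Let $\rho(w)$ be a sequence $s$ that maximizes $f_s(w)$.

Only finitely many $f_s$ are nonzero on the compact simplex $\Delta_B$. Their maximum is thus bounded away from 0, and they are uniformly continuous. So there is $\beta_B>0$ such that:

(1) $\rho(w')\in S(w)$ for all $w,w'\in\Delta_B$ with $\|w-w'\|\le\beta_B$.

*Step 2: weights from timestamps.* Let $x\in\mathbb R^B$ with $|B|\le t+1$. For nonempty $C\subseteq B$, let $T(x,C)$ be the weight supported on $C$ with

$$T(x,C)_b=e^{-x_b}\Big/\sum_{c\in C}e^{-x_c}\qquad(b\in C).$$

Let $C_\lambda(a)$ be the $\lambda$-cluster of $x$ that contains $a$, and put

$$u(x,a)=\int_1^2T\big(x,C_\lambda(a)\big)\,d\lambda\ \in\ \Delta_B .$$

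This weight is the same for all $a$ in one cluster, and it depends only on the restriction of $x$ to $C_2(a)$.

It is also uniformly continuous in $x$. If $\|x-x'\|\le\varepsilon$, the $\lambda$-clusters of $x$ and $x'$ agree unless $\lambda$ is within $2\varepsilon$ of some $|x_b-x_c|$. The exceptional $\lambda$ have measure at most $4(t+1)^2\varepsilon$. For the other $\lambda$, each coordinate of the integrand changes by a factor between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$.

The values of $x$ on $C_2(a)$ have spread at most $2t$. So the integrand is at least $3\eta$ at each member of $C_1(a)$. Since $1-e^{-1/2}>1/3$, we have:

(2) For $b,c\in C_1(a)$ and $u=u(x,a)$, we have $u_b\ge\eta$. If moreover $x_c\ge x_b+1/2$, then $u_b\ge u_c+\eta$.

*Step 3: the sorter.* Define $\tau(x)$ by listing the clusters of $x$ from lowest to highest, and ordering the cluster of $a$ as in $\rho(u(x,a))$. By (2), that sequence contains the cluster. Also by (2), and by the order of the clusters:

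(3) If $x_c\ge x_b+1/2$, then $\tau(x)$ puts $b$ before $c$.

The order $\tau(x)$ is the concatenation of the orders $\tau(x|_D)$ over the 2-clusters $D$. Therefore $\sigma(x)=\tau(2x)$ satisfies (S1). It remains to prove (S2) for $\tau$.

Let $X\subset\mathbb R^B$ have diameter at most $\varepsilon\le1/4$. Suppose that an anomaly occurs in $\{\tau(x):x\in X\}$, on the set $E$ of messages.

We claim that $E$ lies in a single cluster of every $x\in X$. Otherwise some $x\in X$ splits $E$ into two nonempty parts with a gap greater than 1. Every vector in $X$ then has a gap greater than $1/2$ between the same parts. By (3), all the orders put one part before the other, which contradicts strong connectivity.

Fix $a\in E$ and $x_0\in X$. By the claim, $\tau(x)|_E=\rho(u(x,a))|_E$ for every $x\in X$. If $\varepsilon$ is small enough in terms of $B$, all the weights $u(x,a)$ are within $\beta_B$ of $u(x_0,a)$. By (1), all these sequences belong to $S(u(x_0,a))$. By (C2), the anomaly is not in $\Gamma$. ∎

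## A.3 Classification

**Proof of Theorem 3.** Statement 1 implies 2, since $t^2+t\ge2t$. Theorem 2 shows that 2 implies 3 and that 3 implies 4. Theorem 1 shows that 4 implies 1. ∎

**Proof of Corollary 1.** Ordinary sorting, with ties broken by message number, is a sorter for the empty specification. In the resulting block runs, positions differ by at most $t$.

For the lower bounds, let each node broadcast its input, tagged with its number, and decide the input in the first message that it delivers. If positions differed by at most $t-1$, every decision would come from the first $t$ messages of a fixed correct node. There would also be at most $t$ decisions if the anomaly $\bigwedge_{i\ne j}a_i<_{p_i}a_j$ on $a_0,\dots,a_t$ were prevented. Both contradict the second fact of § 4. ∎

**Proof of Corollary 2.** Let $K(\Gamma)$ be the set of permitted profiles on subsets of $\{1,\dots,t+1\}$. It has finitely many possible values. By Theorem 3 and closure under renaming, it determines whether $\Gamma$ is $t$-tolerant.

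Let $\Gamma^*$ consist of all anomalies that use $\prec$ or occur in no member of $K(\Gamma)$. Then $\Gamma\subseteq\Gamma^*$ and $K(\Gamma^*)=K(\Gamma)$. The maximal $t$-tolerant specifications are therefore the maximal members of the finite family of $t$-tolerant specifications of the form $\Gamma^*$.

To compute $K(\Gamma)$, consider each profile and each anomaly of $\Gamma_t$, and try the boundedly many assignments of its message variables. The node variables can then be matched independently of each other. For fixed $t$ this takes polynomial time, and a finite table gives the answer. ∎

**Proof of Theorem 4.** If $\{ab,ba\}$ is permitted, so is every profile on at most two messages. Ordinary sorting is then a 1-sorter, and Theorem 1 applies.

Otherwise an anomaly of $\Gamma$ occurs in $\{ab,ba\}$. It then occurs in every run in which $\mathsf{Swap}$ occurs, so $\Gamma$ implies total order. Deciding the first delivered message solves consensus, which is impossible with one crash. This reduction uses only messages with a single broadcaster.

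The maximal specification consists of all anomalies that use $\prec$ or do not occur in $\{ab,ba\}$. ∎

**Proof of Theorem 5.** Number the orders $abc,bac,bca,cba,cab,acb$ as $0,\dots,5$, modulo 6. Let $K$ be the simplicial complex of permitted profiles on these orders, and let $H$ be the closed path $0,1,\dots,5,0$. By Lemma 5 below, $\Gamma$ is 2-tolerant exactly when $H$ is a contractible loop of $K$.

The twenty triples fall into four classes under renaming:

- the six triples $\{i-1,i,i+1\}$, of type $P_{\rm over}$;
- the two triples $\{i,i+2,i+4\}$, of type $P_{\rm cyc}$;
- the six triples that contain an opposite pair $\{i,i+3\}$ and one of the edges $01,23,45$, of type $P_{\rm first}$;
- the six triples that contain an opposite pair and one of the edges $12,34,50$, of type $P_{\rm last}$.

Suppose first that two of the conditions hold.

*Case (i) and (ii).* The triangles $501,123,345,135$ fill $H$.

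*Case (i) and (iii).* The triangles $012,023,034,045$ fill $H$.

*Case (ii) and (iii).* The triangles $014$ and $412$ deform the path $0,1,2$ into $0,4,2$. Rotating by 2 and by 4 deforms the rest of $H$ in the same way. The result is $0,4,2,0,4,2,0$, which runs twice around the triangle $024$ and is contractible.

Conversely, suppose that two of the conditions fail and that $K$ contains $H$.

*Case (i) and (ii) fail.* The triples with three different middle letters are those of types $P_{\rm over}$ and $P_{\rm cyc}$. So the middle letter defines a simplicial map from $K$ to the boundary of a triangle. It winds $H$ twice around that boundary, so $H$ is not contractible.

*Case (ii) and (iii) fail.* The triples with three different first letters are those of types $P_{\rm cyc}$ and $P_{\rm first}$. If $P_{\rm first}$ is not permitted, the first letter defines such a map, and it winds $H$ once. If $P_{\rm last}$ is not permitted, use the last letter.

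*Case (i) and (iii) fail.* One of the edges $01$ and $12$ lies in no triangle of $K$. The loop $H$ traverses that edge once, so it is not contractible.

Each pair of conditions gives a 2-tolerant specification: forbid every anomaly that uses $\prec$ or occurs in none of the profiles of that pair. Every 2-tolerant specification is contained in one of these three.

The three are incomparable. Each of the four profiles has a strongly connected precedence graph, so listing its three orders at three node variables gives an anomaly. That anomaly occurs in no triple of another type. ∎

**Lemma 5.** *$\Gamma$ is 2-tolerant if and only if $K$ contains $H$ and $H$ is contractible in $K$.*

**Proof.** Let $\sigma$ be a 2-sorter. Consider the filled hexagon in $\mathbb R^{\{a,b,c\}}$ whose corners are the permutations of $(0,2,4)$. Triangulate it with mesh at most $\varepsilon_{\{a,b,c\}}$. By (S2), $\sigma$ defines a simplicial map to $K$.

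By (S1), each corner maps to its sorted order. Along a side, one message stays at distance at least 2 from the other two, so the side maps onto the corresponding edge of $H$. Thus $K$ contains $H$, and $H$ is contractible.

Conversely, suppose that $H$ is a contractible loop of $K$. Its edges restrict to $\{ab,ba\}$, so this profile is permitted. We construct a 2-cover.

For a set $B$ of three messages, identify the orders of $B$ with the vertices of $K$. Let $D\subset\Delta_B$ be the disc on which the three weights have spread at most $\eta/2$. For an order $\pi$, let $U_\pi$ be the open set of weights $w\in\Delta_B$ such that $\pi$ puts $a$ before $b$ whenever $w_a\ge w_b+\eta/4$. These sets cover $\Delta_B$.

Outside the interior of $D$, two consecutive weights differ by at least $\eta/4$. The orders $\pi$ with $w\in U_\pi$ then lie in one edge of $H$. So a partition of unity subordinate to the sets $U_\pi$ maps this region continuously into $H$. Since $H$ is contractible in $K$, the map extends over $D$ to a map $g_B:\Delta_B\to K$.

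For $w$ in the interior of $\Delta_B$, each order with a positive coordinate in $g_B(w)$ respects $w$. Outside $D$ this follows from the definition of $U_\pi$. Inside $D$, every order respects $w$.

Let $S(w)$ contain all sequences of length at most two that respect $w$. If $w$ has a support $B$ of size three, also add the orders with a positive coordinate in $g_B(w)$. The sets $S(w)$ are nonempty and satisfy (C1). Condition (C2) holds for three messages because $g_B$ maps into $K$, and for fewer messages because $\{ab,ba\}$ is permitted. Theorem 3 completes the proof. ∎

**Proof of Theorem 6.** We give a $t$-cover for each of the two specifications. In both, $S(w)$ consists of the sequences that respect $w$ and meet the stated condition for some $\xi\in(0,1)$. The conditions are open in $w$. For generic $\xi$, sorting the whole support by the stated rule gives a member of $S(w)$. So only (C2) remains to be checked.

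*Case $\mathsf{Cycle}$.* Require the values $w_a+\xi\eta\theta_a$ to decrease strictly along the sequence. The difference between two such values is affine in $\xi$. Among three sequences, the one with the median parameter therefore agrees with at least one of the others on each common pair. In an occurrence of $\mathsf{Cycle}$, however, each of the three orders disagrees with both others on some pair.

*Case $\mathsf{Reversal}$.* Require that no $w_a/\eta+\xi$ with $a$ in the sequence is an integer, and that the sequence is sorted by decreasing $\lfloor w_a/\eta+\xi\rfloor$, with ties broken by message number. When $\xi$ increases within $(0,1)$, each of these integers increases by 0 or 1. Among any three messages, two have the same increase and keep their relative order. So no two sequences reverse a triple.

Finally, $\mathsf{Cycle}$ occurs in $P_{\rm cyc}$, and $\mathsf{Reversal}$ occurs in $P_{\rm first}$. By Theorems 5 and 3, their union has no 2-sorter. A $t$-sorter with $t\ge2$ restricts to a 2-sorter, so by Theorem 3 the union is not $t$-tolerant. ∎
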